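# A Multi-Frequency Bochner Theorem: Optimal Expressiveness and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

The Universal Bochner's Theorem of Yang et al. asserts that every bounded continuous covariance is a mixture of features with two frequencies each. We show that this fails for two frequencies and for every other fixed number, and we prove the optimal valid version. Let a covariance have a spectral measure of total variation at most $V$, and let it be dominated by a stationary kernel of variance $s\le V$. Positive mixtures of $r$-frequency features approximate it uniformly on $\mathbb R^D$, and the worst-case error has exact order
$$s\,\min\Big\{1,\frac{\log(2V/s)}{\log r}\Big\}^2 .$$
The constants are absolute, and no smoothness or spectral density is assumed. The lower bound holds on any line segment, with arbitrary frequencies and amplitudes. We also determine the cost of positive semi-definite random Fourier features for these kernels. For small $\varepsilon$, error $\varepsilon s$ takes $(2V/s)^{\Theta(\varepsilon^{-1/2})}$ frequencies, compared with $O(\varepsilon^{-2})$ in the stationary case.

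## 1 Introduction

Bochner's theorem writes a stationary covariance as a positive mixture of plane waves. Modeling the mixing measure gives expressive kernels [4], and sampling from it gives random Fourier features (RFFs) [3]. Positivity matters in both uses, because a Gaussian process model needs a positive semi-definite (PSD) kernel matrix.

For non-stationary kernels, Samo and Roberts [5] and Ton et al. [6] replace each plane wave by a sum of two. Yang et al. [1, Theorem 1] state that such mixtures give exactly the bounded continuous covariances. They conclude that their Next-Gen Spectral Mixture (NG-SM) kernel is universal, and the statement has since been used for attention models [2]. However, the density theorem of [5] uses signed weights, and Jawaid et al. [8] observe that the two-frequency estimator is typically inconsistent.

Two results obtain positivity by using more frequencies. Shen et al. [7] prove that windowed multi-frequency kernels are pointwise dense among harmonizable covariances, without a rate. Jawaid et al. [8] bound the error of a frequency grid in one dimension. Their bound requires a continuous spectral density and depends on its modulus of continuity, its tail and the size of the domain. Neither result determines how many frequencies are needed (Table 1). We settle this question as follows.

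- We identify the kernels that the two-frequency formula represents. This shows that Theorem 1 of [1] is false as stated, so any improvement must also correct it.
- We prove that the $r$-frequency formula approximates every harmonizable covariance uniformly on $\mathbb R^D$ at the dimension-free rate $1/\log^2 r$. A lower bound matches the result in all parameters, up to absolute constants.
- We sample the approximating kernel by a random walk in frequency space. The resulting RFF estimator has the optimal order of worst-case error among all PSD estimators with the same number of frequencies.

**Table 1.** Spectral representations of non-stationary kernels.

| Reference | Kernels covered | PSD | Convergence | Rate | Matching lower bound |
|---|---|---|---|---|---|
| [5] | real, bounded, continuous | no | pointwise | none | no |
| [6], [1] | those of Proposition 1(a) | yes | exact | – | – |
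| [7] | harmonizable | yes | pointwise | none | no |
| [8] | continuous spectral density, $D=1$ | yes | locally uniform | depends on density and domain | no |
| **This work** | harmonizable | yes | uniform on $\mathbb R^D$ | $1/\log^2r$ | yes |

## 2 Background

**Harmonizable Kernels.** We write $k\preceq k'$ if $k'-k$ is a PSD kernel. A *stationary kernel* is $\kappa(x-y)=\int e^{iw^\top(x-y)}\mu(dw)$, where $\mu$ is a finite positive measure. Its variance is $\kappa(0)$. A PSD kernel is *harmonizable* [9] if
$$k(x,y)=\int e^{i(w^\top x-w'^\top y)}\,m(dw,dw') \tag{1}$$
for a complex measure $m$ of finite total variation $\|m\|$. This spectral measure is unique. Define
$$\mathcal H(s,V)=\{k\text{ harmonizable}:\ \|m\|\le V,\ k\preceq\kappa\text{ for some stationary }\kappa\text{ with }\kappa(0)\le s\}.$$
Every harmonizable kernel lies in $\mathcal H(\|m\|,\|m\|)$ (App. B.2). The parameter $s$ therefore refines the class without excluding any harmonizable kernel.

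**Two-Frequency Kernels.** The representation in [1] is
$$k(x,y)=\frac14\int\sum_{j,l=1}^2e^{i(w_j^\top x-w_l^\top y)}\,u(dw_1,dw_2). \tag{2}$$
The NG-SM kernel takes $u$ to be a Gaussian mixture.

**Random Fourier Features.** Averaging $L$ samples from $\mu$ estimates a stationary kernel by a PSD kernel, with expected error at most $\kappa(0)/\sqrt L$ at each pair of points [3]. Sampling from $|m|$ in (1) gives error $\|m\|/\sqrt L$, but that estimate need not be PSD.

**Sparse Sums of Squares.** Mixtures of $r$-frequency features are a kernel analogue of matrices of factor width $r$ [10]. Maurey's sampling argument [11] sparsifies features whose Fourier coefficients are summable. It does not suffice here, because a PSD matrix with summable entries need not have an exact factorization with square-summable $\ell_1$ norms [12, 13]. We use an approximate square root instead. Square roots were used for sparse sums of squares on finite groups in [14], and Chebyshev corrections are common in such certificates [15]. Our random walk is a von Neumann–Ulam scheme [16].

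The lower bound starts from a facet inequality of the regular polygon, whose sum-of-squares degree was found in [17]. It is related to the knapsack bounds of [18, 19]. Composing with a small gadget to turn degree into sparsity goes back to [20]. We construct a gadget that works for sums of squares in which every square chooses its own real frequencies.

## 3 Methodology

In §3.1 we state the multi-frequency theorem. In §3.2 we give the sampling procedure and its optimal frequency count.

### 3.1 Multi-Frequency Kernel

We first determine the range of (2). For a measure $m$ on $\mathbb R^D\times\mathbb R^D$, let $m_{\rm d}$ be its part on the diagonal, viewed as a measure on $\mathbb R^D$. Let $m_{\rm o}$ be its part off the diagonal.

**Proposition 1.**

(a) *A kernel has the form (2) with $u$ finite and positive if and only if it has the form (1) with $m$ nonnegative, symmetric and satisfying $m_{\rm d}\ge m_{\rm o}(\,\cdot\times\mathbb R^D)$.*

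(b) *For $D=1$, the harmonizable kernel $\sin x\sin y$ has uniform distance at least $1/2$ from every such kernel, already on $[0,\pi/2]^2$.*

(c) *The covariance $(1+e^{-x})^{-1}(1+e^{-y})^{-1}$ has uniform distance at least $1/2$ on $\mathbb R^2$ from every function of the form (1). In particular, it has no representation (2) with a finite signed or complex $u$.*

*Proof.* See App. B.1.

The argument in [1] takes every bounded continuous covariance to be harmonizable, although exceptions are classical [9]. It then assumes a decomposition of $m$ which, by (a), exists only under diagonal dominance. The NG-SM kernel remains a valid covariance, but it is not universal.

We extend (2) to $r$ frequencies with phases $b_1,\dots,b_r$:
$$k_r(x,y)=\frac1{r^2}\int\sum_{j,l=1}^re^{i(w_j^\top x+b_j)-i(w_l^\top y+b_l)}\,u(dw,db), \tag{3}$$
where $u$ is finite and positive. The case $r=2$, $b=0$ is (2).

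Our lower bound covers a larger family. An *$r$-frequency mixture* on $\mathcal X\subseteq\mathbb R^D$ is a kernel
$$h(x,y)=\int f_\omega(x)\overline{f_\omega(y)}\,\pi(d\omega),\qquad f_\omega(x)=\sum_{j=1}^rc_j(\omega)e^{iw_j(\omega)^\top x}. \tag{4}$$
Here $\pi$ is any positive measure, $c_j(\omega)\in\mathbb C$ and $w_j(\omega)\in\mathbb R^D$ are measurable, and $h(x,x)<\infty$ on $\mathcal X$. The number of components, the amplitudes and the frequencies are unrestricted.

**Theorem 1 (Multi-Frequency Bochner Theorem).** *There are absolute constants $c,C>0$ with the following property. Let $r\ge2$ and $V\ge s>0$, and put*
$$\Delta_r=\min\Big\{1,\frac{\log(2V/s)}{\log r}\Big\}^2 .$$

(i) *For every $k\in\mathcal H(s,V)$ there are a kernel $k_r$ of the form (3) and a stationary kernel $\kappa'$ such that*
$$k\preceq k_r\preceq k+\kappa'\ \text{ on }\mathbb R^D,\qquad\kappa'(0)\le400\,s\Delta_r .$$
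*In particular, $\sup_{x,y\in\mathbb R^D}|k_r(x,y)-k(x,y)|\le400\,s\Delta_r$.*

(ii) *On any slab $\{x:a\le x^{(1)}\le2a\}$ with $a>0$, where $x^{(1)}$ is the first coordinate, (i) holds with all phases zero and with $C$ in place of $400$.*

(iii) *If $\mathcal X$ contains a nondegenerate line segment, there is a real-valued $k\in\mathcal H(s,V)$ such that every $r$-frequency mixture $h$ on $\mathcal X$ satisfies*
$$\sup_{x\in\mathcal X}|h(x,x)-k(x,x)|\ge c\,s\Delta_r .$$

*Proof.* Parts (i) and (ii) are proved in App. B.2 and B.3, and part (iii) in App. C.

Thus a function of the form (1) is a covariance if and only if it is a uniform limit of kernels (3). The error is $O(\|m\|/\log^2r)$, and this order is optimal. Taking $s=1$ and $V=r$ in (iii) shows that no rate holds over all continuous covariances bounded by one.

Every bounded domain can be translated into a slab as in (ii). After this translation, the universality claimed in [1] becomes true once the number of frequencies is allowed to grow.

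**Corollary 1.** *Let $\mathcal X$ be a compact subset of such a slab. A continuous function on $\mathcal X\times\mathcal X$ is a covariance if and only if it is a uniform limit of kernels (3) with zero phases, in which $r$ may vary and $u$ is a finite Gaussian mixture with positive weights.*

*Proof.* See App. B.4.

### 3.2 Sampling by a Spectral Random Walk

Let $0\ne k\in\mathcal H(s,V)$ and $K=V/s$. Let $\mu_0$ be the spectral measure of a dominating kernel $\kappa$ with $\kappa(0)\le s$. Let $\nu$ be the second marginal of $|m|$. Polar decomposition and disintegration give
$$m(dw,dw')=e^{i\beta(w,w')}\,\Pi(w',dw)\,\nu(dw')$$
for a Markov kernel $\Pi$. Set
$$\mu=\mu_0+\nu/K,\qquad\varrho=\frac{d(\nu/K)}{d\mu}\in[0,1],\qquad n=\Big\lfloor\frac{\log r}{4\log(11K)}\Big\rfloor. \tag{5}$$
For $n\ge1$, let $T_n$ be the Chebyshev polynomial. Lemma 1 provides a complex polynomial $p(t)=\sum_{j=0}^np_jt^j$ with
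$$|p(t)|^2=t+\frac{T_n(1-2t)^2}{8n^2}\quad(t\in\mathbb R). \tag{6}$$
Put $R=\sum_j|p_j|K^j$.

> **Algorithm 1: One $r$-frequency feature**
>
> 1. Draw a root frequency from $\mu/\mu(\mathbb R^D)$.
> 2. Independently for $l=1,\dots,r$, draw a length $j$ with probability $|p_j|K^j/R$. Start at the root with phase $\arg p_j$, and take $j$ steps as follows.
>    - From $w'$, with probability $\varrho(w')$, move to $w\sim\Pi(w',\cdot)$ and add $\beta(w,w')$ to the phase.
>    - Otherwise stay at $w'$ and add $0$ or $\pi$ to the phase, with equal probability.
>
>    Record the final frequency $w_l$ and phase $b_l$.
> 3. Output $\displaystyle\phi(x)=\sqrt{\frac{\mu(\mathbb R^D)R^2}{r(r-1)}}\ \sum_{l=1}^re^{i(w_l^\top x+b_l)}$.

For $n\ge1$, the kernel in Theorem 1(i) is $k_r(x,y)=\mathbb E\,\phi(x)\overline{\phi(y)}$. If $k$ is real, the real feature $(\operatorname{Re}\phi,\operatorname{Im}\phi)$ gives $\operatorname{Re}k_r$, which obeys the same bounds.

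A *$J$-frequency PSD estimator* is a random kernel
$$\hat k(x,y)=\sum_{j,l=1}^JM_{jl}\,e^{i(w_j^\top x-w_l^\top y)}$$
in which the matrix $M$ is PSD. The joint law of $M,w_1,\dots,w_J$ may depend on $k$ in any way. This covers the feature maps of [1, 3, 6, 8].

**Theorem 2.** *Let $J\ge2$ and $V\ge s>0$, and let $\mathcal X\subseteq\mathbb R^D$ contain a nondegenerate line segment. For absolute constants $c,C>0$,*
$$c\,s\Delta_J\le\sup_{k\in\mathcal H(s,V)}\ \inf_{\hat k}\ \sup_{x,y\in\mathcal X}\mathbb E|\hat k(x,y)-k(x,y)|\le C\,s\Delta_J,$$
*where the infimum is over all $J$-frequency PSD estimators.*

*Proof.* See App. D.

For $\varepsilon$ below an absolute constant, worst-case error $\varepsilon s$ therefore takes $(2V/s)^{\Theta(\varepsilon^{-1/2})}$ frequencies. An indefinite estimator needs only $O((V/s)^2\varepsilon^{-2})$, so the exponential cost is due to positivity.

## 4 Conclusion

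No fixed number of frequencies per feature yields a universal Bochner representation. With $r$ frequencies, the worst-case error over harmonizable kernels of unit total variation is $\Theta(1/\log^2r)$ in every dimension. A random walk on the spectral measure attains this rate and gives PSD random features of optimal order.

# Appendices

## A Notation Table

| Symbol | Meaning |
|---|---|
| $r$, $J$ | frequencies per feature, total frequencies |
| $K$ | $V/s\ge1$ |
| $e_x$ | the function $w\mapsto e^{iw^\top x}$ |
| $\mathbb E_G$ | uniform average on a finite abelian group $G$ |
| $\hat f$ | Fourier coefficients on $G$, normalized so that $\sum_\gamma\lvert\hat f(\gamma)\rvert^2=\mathbb E_G\lvert f\rvert^2$ |
| $\lVert f\rVert_A$ | $\sum_\gamma\lvert\hat f(\gamma)\rvert$, a submultiplicative norm |
| $r$-sparse | having at most $r$ nonzero Fourier coefficients |
| $\mathbb T^d$ | $(\mathbb R/2\pi\mathbb Z)^d$ with Haar probability measure |
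| $B_T$ | $\{a\in\mathbb Z^d:\lVert a\rVert_\infty\le T\}$ |
| $\chi_T(a)$ | $\prod_i(1-\lvert a_i\rvert/T)_+$ |

## B Representation and Approximation

### B.1 Proof of Proposition 1

(a) Let $u_{\rm o}^\top$ be the image of $u_{\rm o}$ under swapping the two frequencies. Expanding (2) gives a spectral measure with
$$m_{\rm o}=\tfrac14(u_{\rm o}+u_{\rm o}^\top),\qquad m_{\rm d}=u_{\rm d}+m_{\rm o}(\,\cdot\times\mathbb R^D).$$
This proves necessity. For sufficiency, take $u_{\rm o}=2m_{\rm o}$ and $u_{\rm d}=m_{\rm d}-m_{\rm o}(\,\cdot\times\mathbb R^D)$.

(b) For positive $u$, a kernel (2) satisfies $k(x,x)=\frac14\int|e^{iw_1x}+e^{iw_2x}|^2du\le k(0,0)$. The target has variance $0$ at $0$ and variance $1$ at $\pi/2$.

(c) For a function (1), the averages of $k(t,t)$ over $[0,T]$ and over $[-T,0]$ both tend to $m\{w=w'\}$, by dominated convergence. For the target they tend to $1$ and $0$. ∎

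### B.2 Proof of Theorem 1(i)

**Lemma 1.** *For $n\ge1$ there is a complex polynomial $p$ of degree $n$ satisfying (6). Moreover,*
$$t\le|p(t)|^2\le t+\frac1{8n^2}\ \text{ on }[0,1],\qquad R^2\le5(11K)^{2n}.$$

*Proof.* The polynomial $T_n$ is convex on $[1,\infty)$, with $T_n(1)=1$ and $T_n'(1)=n^2$. For $t<0$ this gives
$$T_n(1-2t)^2\ge(1+2n^2|t|)^2\ge8n^2|t|.$$
The right side of (6) is therefore nonnegative on $\mathbb R$, and pairing its roots produces $p$. The bounds on $[0,1]$ follow from $|T_n|\le1$ on $[-1,1]$.

Bernstein's growth inequality says that a polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded at $\xi\in\mathbb C$ by $\max_\pm|\xi\pm\sqrt{\xi^2-1}|^n\le(2|\xi|+1)^n$. Taking $\xi=1-2t$ gives $|p(t)|\le\sqrt{9/8}\,(11K)^n$ on the circle $|t|=2K$. Cauchy's estimates then give $|p_j|K^j\le2^{-j}\sqrt{9/8}\,(11K)^n$. Summing over $j$ bounds $R$. ∎

We may assume $k\ne0$. We use the notation of §3.2 and the inequality $\log(11K)\le3.5\log(2K)$.

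If $n=0$, then $\Delta_r\ge1/196$, and we take $k_r=\kappa'=\kappa$. This has the form (3), with equal frequencies and zero phases. Assume now that $n\ge1$.

**Step 1: The kernel as an operator.** Since $k$ is Hermitian and $m$ is unique, $|m|$ is symmetric. Both of its marginals therefore equal $\nu$. By Cauchy–Schwarz, the form
$$\mathcal B(f,g)=\int f(w)\overline{g(w')}\,m(dw,dw')$$
satisfies $|\mathcal B(f,g)|\le\|f\|_{L^2(\nu)}\|g\|_{L^2(\nu)}$. For $f=\sum_ac_ae_{x_a}$ we have $\mathcal B(f,f)=\sum_{a,b}c_a\bar c_bk(x_a,x_b)$. Hence the stationary kernel with spectral measure $\nu$ dominates $k$, which proves the claim $k\in\mathcal H(\|m\|,\|m\|)$ of §2.

Since $\nu\le K\mu$, there is a bounded operator $A$ on $L^2(\mu)$ with $\mathcal B(f,g)=\langle Af,g\rangle$. The hypothesis $0\preceq k\preceq\kappa$ gives
$$0\le\mathcal B(f,f)\le\|f\|^2_{L^2(\mu_0)}\le\|f\|^2_{L^2(\mu)}$$
on the span of the $e_x$. This span is dense in $L^2(\mu)$, by uniqueness of Fourier transforms of measures. Thus
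$$0\le A\le I,\qquad k(x,y)=\langle Ae_x,e_y\rangle,\qquad\mu(\mathbb R^D)\le2s .$$

**Step 2: The walk evaluates $p(A)$.** For bounded Borel $f$, define
$$Sf(w')=\varrho(w')\int e^{i\beta(w,w')}f(w)\,\Pi(w',dw).$$
This is the expectation of $e^{i(\text{phase increment})}f(\text{new frequency})$ in one step from $w'$, because the second branch has mean zero. Since $K\varrho\,\mu=\nu$, we have $K\langle Sf,g\rangle=\mathcal B(f,g)$. So $Af=KSf$ almost everywhere. As $Sf$ is again bounded and Borel, $A^jf=K^jS^jf$ for all $j$.

The Markov property now gives, for $\mu$-almost every root $w'$,
$$\mathbb E\big[e^{i(w_l^\top x+b_l)}\mid w'\big]=\frac1R\sum_jp_jK^jS^je_x(w')=\frac1R\,(p(A)e_x)(w').$$

**Step 3: Second moments.** Let $k_r(x,y)=\mathbb E\,\phi(x)\overline{\phi(y)}$, which has the form (3). Distinct walks are independent given the root. The $r(r-1)$ cross terms therefore sum to $\langle p(A)e_x,p(A)e_y\rangle$. The $r$ diagonal terms form a stationary kernel $\kappa_1$, so
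$$k_r(x,y)=\langle|p|^2(A)e_x,e_y\rangle+\kappa_1(x-y),\qquad\kappa_1(0)=\frac{\mu(\mathbb R^D)R^2}{r-1}. \tag{7}$$
Lemma 1 and the spectral theorem give $A\le|p|^2(A)\le A+I/(8n^2)$. Hence $k\preceq k_r\preceq k+\kappa'$, where
$$\kappa'(x-y)=\frac{\langle e_x,e_y\rangle}{8n^2}+\kappa_1(x-y).$$

**Step 4: The error.** By (5), $r\ge(11K)^{4n}$ and $n\ge\log r/(28\log2K)$. So $R^2/(r-1)\le10\cdot121^{-n}\le1/(12n^2)$, and
$$\kappa'(0)\le2s\Big(\frac1{8n^2}+\frac1{12n^2}\Big)\le\frac s{2n^2}\le400\,s\Delta_r. \tag{8}$$
The kernel $k_r-k$ is PSD with diagonal at most $\kappa'(0)$. All its values therefore have modulus at most $\kappa'(0)$. ∎

### B.3 Proof of Theorem 1(ii)

Away from the origin, a random frequency shift can imitate a phase.

**Lemma 2.** *There are an absolute constant $\Lambda\ge1$ and probability densities $\rho_b$ on $\mathbb R$, jointly continuous in $b$ and $\xi$, such that*
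$$\int e^{i\xi t}\rho_b(\xi)\,d\xi=e^{ib}/\Lambda\qquad(1\le t\le2).$$

*Proof.* Fix a real $\zeta\in C_c^\infty(0,\infty)$ equal to $1$ on $[1,2]$, and write
$$e^{ib}\zeta(t)+e^{-ib}\zeta(-t)=\int e^{i\xi t}q_b(\xi)\,d\xi .$$
Then $q_b$ is real, has integral zero, and is $O((1+\xi^2)^{-1})$ uniformly in $b$. The probability density $q(\xi)=2(\xi-\sin\xi)/(\pi\xi^3)$ has characteristic function $(1-|t|)_+^2$. It is bounded below by a positive multiple of $(1+\xi^2)^{-1}$. So $\rho_b=q+q_b/\Lambda$ has the required properties for large $\Lambda$. ∎

The case $n=0$ already has zero phases. For $n\ge1$, run Algorithm 1 and then draw $\xi_l\sim\rho_{b_l}$ independently. Add $\xi_l/a$ to the first coordinate of $w_l$, reset the phase to zero, and multiply $\phi$ by $\Lambda$. By Lemma 2, the cross terms in (7) are unchanged on the slab. The diagonal terms form a stationary kernel of variance $\Lambda^2\kappa_1(0)$. This proves (ii) with $C=400\Lambda^2$. ∎

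### B.4 Proof of Corollary 1

Limits of PSD kernels are PSD. Conversely, let $k$ be continuous and PSD on $\mathcal X$. Choose finitely many nonnegative $\zeta_j\in C_c^\infty(\mathbb R^D)$ that sum to $1$ on $\mathcal X$ and are supported in small balls about points $x_j\in\mathcal X$. The PSD kernel
$$\sum_{j,l}k(x_j,x_l)\zeta_j(x)\zeta_l(y)$$
is uniformly close to $k$ on $\mathcal X\times\mathcal X$. It is smooth and compactly supported, hence harmonizable. Apply Theorem 1(ii) to it with $r$ large.

Finally, approximate $u$ weakly by finite Gaussian mixtures of the same mass. Their Fourier transforms converge locally uniformly. Each term of (3) with zero phases is such a transform evaluated at a linear function of $(x,y)$. The kernels therefore converge uniformly on $\mathcal X\times\mathcal X$. ∎

## C Optimality

We construct a nonnegative function on a finite group that is far from every sum of sparse squares. We then realize it as the variance of a harmonizable kernel on an interval.

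### C.1 A Gadget with Separated Spectra

On $\mathbb Z_{12}$, let $\sigma(a)=(a\bmod3)+(a\bmod4)$, using least nonnegative residues. Put $v_t=e^{2\pi it\sigma}$ for $t\in\mathbb R/\mathbb Z$.

**Lemma 3.** *There is an absolute $\lambda\in(0,1)$ such that*
$$\sum_{\gamma\in\mathbb Z_{12}}|\hat v_t(\gamma)|\,|\hat v_{t'}(\gamma+\alpha)|\le\lambda$$
*for all $\alpha\in\mathbb Z_{12}$ and all $t,t'$ at distance at least $1/8$ in $\mathbb R/\mathbb Z$.*

*Proof.* The sum is at most $1$ by Parseval and Cauchy–Schwarz. By compactness, it suffices to show that equality forces $t=t'$.

Equality gives $|\hat v_{t'}(\gamma+\alpha)|=|\hat v_t(\gamma)|$ for all $\gamma$. The autocorrelations
$$C_t(b)=\mathbb E_a\,v_t(a+b)\overline{v_t(a)}=\sum_\gamma|\hat v_t(\gamma)|^2e^{2\pi i\gamma b/12}$$
then satisfy $C_{t'}(b)=e^{2\pi i\alpha b/12}C_t(b)$.

Put $z=e^{2\pi it}$, $z'=e^{2\pi it'}$ and $h_N(z)=(N-1)z+z^{1-N}$. Adding $4$ advances only the residue modulo $3$, and adding $9$ advances only the residue modulo $4$. So $C_t(4)=h_3(z)/3$ and $C_t(9)=h_4(z)/4$. For $N=3,4$ there is therefore an $N$th root of unity $\omega_N$ with
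$$h_N(z')=\omega_Nh_N(z)=h_N(\omega_Nz).$$

For $N\ge3$, the map $h_N$ is injective on the unit circle. Indeed, $h_N(z_1)=h_N(z_2)$ with $z_1\ne z_2$ would give $|\sum_{j=0}^{N-2}(z_1/z_2)^j|=N-1$, which forces $z_1=z_2$. Hence $z'/z=\omega_3=\omega_4$, and this common value must be $1$. ∎

### C.2 A Separating Functional

Put $C_0=2\pi\|\sigma\|_A$.

**Lemma 4.** *Let $P=8q$ with $q$ a positive integer, and let the integer $n$ satisfy $2rP^4\lambda^n\le1$. On $G=\mathbb Z_P\times\mathbb Z_{12}^n$ there are functions $g:G\to[0,2]$ and $W:G\to\mathbb R$ such that*
$$\|g\|_A\le1+e^{C_0n/P},\qquad\mathbb E_G|W|\le4,\qquad\mathbb E_G[Wg]\le-3/P^2,$$
*and $\mathbb E_G[W|f|^2]\ge0$ for every $r$-sparse $f$.*

*Proof.* **Step 1: The functions.** For $a=(a_0,\dots,a_n)\in G$, define
$$U(a)=e^{2\pi ia_0/P}\prod_{i=1}^nv_{1/P}(a_i),\qquad Z=e^{-i\pi/P}U,\qquad g=\cos(\pi/P)-\operatorname{Re}Z .$$
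Since $\sigma$ is integer-valued, $U$ is uniformly distributed on the $P$th roots of unity. The argument of $Z$ is an odd multiple of $\pi/P$, so $0\le g\le2$. Also $\mathbb E_GZ^j=0$ for $0<|j|<P$. The bound on $\|g\|_A$ follows from $\|v_{1/P}\|_A\le e^{C_0/P}$.

Let $F_N(z)=\sum_{|j|<N}(1-|j|/N)z^j$ be the Fejér kernel, which is nonnegative on the circle. Set
$$W_0=2F_{4q}(Z)-F_{2q}(Z)=\sum_{|j|<4q}d_jZ^j .$$
Here $0\le d_j\le1$, and $d_j=1$ for $|j|\le2q$. Both Fejér terms have mean one. Using $P\ge8$, we obtain
$$\mathbb E_G|W_0|\le3,\qquad\mathbb E_G[W_0g]=\cos(\pi/P)-1\le-4/P^2. \tag{9}$$

**Step 2: Distant powers barely overlap.** Let $f$ be $r$-sparse, so that $\|f\|_A^2\le r\,\mathbb E_G|f|^2$. For $j\in\mathbb Z_P$, put $\psi_j=\widehat{U^jf}$. Call $j,l$ *distant* if their cyclic distance exceeds $q$. For such a pair,
$$\sum_\gamma|\psi_j(\gamma)\psi_l(\gamma)|\le\sum_{\alpha,\alpha'}|\hat f(\alpha)\hat f(\alpha')|\sum_\gamma\big|\widehat{U^j}(\gamma-\alpha)\,\widehat{U^l}(\gamma-\alpha')\big|\le\lambda^n\|f\|_A^2. \tag{10}$$
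The last step uses that the inner sum factors over the coordinates. The $\mathbb Z_P$ factor is at most $1$, and each other factor is at most $\lambda$ by Lemma 3.

**Step 3: Each frequency contributes nearly a square.** Put $c_j=d_je^{-i\pi j/P}$ for $|j|<4q$ and $c_{4q}=0$, and extend $P$-periodically. By Parseval, $\sum_\gamma\psi_j(\gamma)\overline{\psi_l(\gamma)}=\mathbb E_G[U^{j-l}|f|^2]$. Hence
$$\mathbb E_G[W_0|f|^2]=\frac1P\sum_\gamma\sum_{j,l\in\mathbb Z_P}c_{j-l}\,\psi_j(\gamma)\overline{\psi_l(\gamma)} .$$

Fix $\gamma$, choose an integer $j_*$ maximizing $|\psi_j(\gamma)|$, and let $I=\{j_*-q,\dots,j_*+q\}$. For integers $j,l\in I$ we have $|j-l|\le2q$, so $c_{j-l}=e^{-i\pi(j-l)/P}$. These pairs contribute
$$\Big|\sum_{j\in I}e^{-i\pi j/P}\psi_j(\gamma)\Big|^2\ge0 .$$
Every other pair has an index outside $I$ modulo $P$. By the choice of $j_*$, those pairs contribute in modulus at most
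$$2P\sum_{j\in\mathbb Z_P\setminus I}|\psi_j(\gamma)\psi_{j_*}(\gamma)|\le2P\sum_{j,l\text{ distant}}|\psi_j(\gamma)\psi_l(\gamma)| .$$
Summing over $\gamma$ and using (10) gives
$$\mathbb E_G[W_0|f|^2]\ge-2P^2\lambda^nr\,\mathbb E_G|f|^2\ge-P^{-2}\,\mathbb E_G|f|^2 .$$
Take $W=W_0+P^{-2}$. The remaining claims follow from (9) and $\mathbb E_Gg\le1$. ∎

### C.3 Arbitrary Frequencies and Amplitudes

Let $d=n+1$. Regard $g$ and $W$ as periodic functions on $\mathbb Z^d$, and regard the dual group of $G$ as a finite subgroup $\Gamma\subset\mathbb T^d$. The next lemma extends the positivity of $W$ to frequencies outside $\Gamma$.

**Lemma 5.** *There is $C_*=C_*(G,W,r)$ with the following property. For every integer $T\ge r$ and every $F(a)=\sum_{j=1}^rc_je^{i\theta_j^\top a}$ with $c_j\in\mathbb C$ and $\theta_j\in\mathbb T^d$,*
$$\sum_{a\in\mathbb Z^d}W(a)\chi_T(a)^2|F(a)|^2\ge-\frac{C_*}T\sum_{a\in B_{2T}}|F(a)|^2 .$$

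*Proof.* Put $Y=\chi_TF$, $\hat Y(\theta)=\sum_aY(a)e^{-i\theta^\top a}$ and $N_F=\|F\|_{\ell^2(B_{2T})}$. Fix $\eta\in(0,1)$ such that distinct points of $\Gamma$ are more than $2\eta$ apart in the sup metric. Let $\Omega$ be the union of the $\eta$-balls about $\theta_1,\dots,\theta_r$. Split $Y=Y_1+Y_2$, where $\hat Y_1=\mathbf 1_\Omega\hat Y$.

**Step 1: The part $Y_1$ contributes nonnegatively.** Each coset of $\Gamma$ meets $\Omega$ in at most $r$ points. So
$$f_\theta(a)=\sum_{\gamma\in\Gamma}\hat Y_1(\theta+\gamma)e^{i\gamma^\top a}$$
is $r$-sparse on $G$. By Parseval and Lemma 4,
$$\sum_aW|Y_1|^2=\sum_{\gamma\in\Gamma}\hat W(\gamma)\int\hat Y_1(\theta-\gamma)\overline{\hat Y_1(\theta)}\,d\theta=\frac1{|\Gamma|}\int\mathbb E_G[W|f_\theta|^2]\,d\theta\ge0 .$$

**Step 2: The part $Y_2$ is small.** Let $S_i$ be the forward unit shift in coordinate $i$. For each tuple of coordinates $\mathbf i=(i_1,\dots,i_r)$, the operator
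$$L_{\mathbf i}=\prod_{j=1}^r\big(S_{i_j}-e^{i(\theta_j)_{i_j}}\big)=\sum_b\ell_bS^b$$
annihilates $F$. Its expansion has $\|b\|_1\le r$ and $\sum_b|\ell_b|\le2^r$. Hence
$$(L_{\mathbf i}Y)(a)=\sum_b\ell_b\big(\chi_T(a+b)-\chi_T(a)\big)F(a+b).$$
Each difference has modulus at most $r/T$ and vanishes unless $a+b\in B_{2T}$. Therefore $\|L_{\mathbf i}Y\|_2\le2^rrN_F/T$.

If $\theta\notin\Omega$, then for each $j$ some coordinate of $\theta$ is at distance at least $\eta$ from that of $\theta_j$. So for some $\mathbf i$, the Fourier symbol of $L_{\mathbf i}$ at $\theta$ has modulus at least $(2\sin(\eta/2))^r$. Parseval gives
$$\|Y_2\|_2^2\le(2\sin(\eta/2))^{-2r}\sum_{\mathbf i}\|L_{\mathbf i}Y\|_2^2\le\frac{d^rr^2}{\sin^{2r}(\eta/2)}\cdot\frac{N_F^2}{T^2}.$$

Since $\|Y_1\|_2\le\|Y\|_2\le N_F$, the sums $\sum W|Y|^2$ and $\sum W|Y_1|^2$ differ by at most $2\|W\|_\infty N_F\|Y_2\|_2$. The two steps give the claim. ∎

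### C.4 Realization on an Interval

**Lemma 6.** *For each integer $T\ge2$ there are $\tau\in\mathbb R^d$ and a real kernel $k\in\mathcal H(3,\|g\|_A+1)$ on $\mathbb R$ such that the points $x_a=\tau^\top a$ satisfy*
$$x_a\in[-1,1],\qquad k(x_a,x_a)=g(a)\chi_{T^2}(a)\qquad(a\in B_{T^2}).$$

*Proof.* Choose $\tau$ with rationally independent coordinates and $\|\tau\|_1\le T^{-2}$. Put $\tilde g=g\chi_{T^2}$, $\varphi(t)=(1-|t|)_+$ and $\varphi_a(x)=\varphi((x-x_a)/\delta)$. For small $\delta>0$, the functions $\varphi_a$ with $a\in B_{T^2}$ have disjoint supports. The PSD kernel
$$k(x,y)=\sum_{a\in B_{T^2}}\tilde g(a)\varphi_a(x)\varphi_a(y)$$
then has the required values.

*Domination.* The kernel $e^{-|x-y|/\delta}$ reproduces $H^1(\mathbb R)$ with squared norm $(2\delta)^{-1}\int(|f|^2+\delta^2|f'|^2)$. In this space the $\varphi_a$ are orthogonal, with squared norm $4/3$. Bessel's inequality and $\tilde g\le2$ give $k\preceq\frac83e^{-|x-y|/\delta}$.

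*Total variation.* The function $\varphi$ is the characteristic function of a probability density $\rho$. Put $\Phi(\theta)=\sum_a\tilde g(a)e^{-i\theta^\top a}$. The spectral density of $k$ is $\delta^2\rho(\delta w)\rho(\delta w')\Phi((w-w')\tau)$. For independent $\xi,\xi'\sim\rho$, we therefore have
$$\|m\|=\mathbb E\,\big|\Phi\big((\xi-\xi')\tau/\delta\big)\big| .$$
The law of $(\xi-\xi')\tau/\delta$ on $\mathbb T^d$ has Fourier coefficients $\varphi(\tau^\top b/\delta)^2$. For every $b\ne0$ these tend to zero as $\delta\to0$. So the law tends weakly to Haar measure, and $\|m\|\to\|\Phi\|_{L^1(\mathbb T^d)}$.

Finally, $\Phi(\theta)=\sum_{\gamma\in\Gamma}\hat g(\gamma)\hat\chi_{T^2}(\theta-\gamma)$, where $\hat\chi_{T^2}$ is a product of Fejér kernels and has $L^1$ norm one. Thus $\|\Phi\|_{L^1}\le\|g\|_A$, and any sufficiently small $\delta$ works. ∎

### C.5 Proof of Theorem 1(iii)

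**Step 1: Reduction.** Scaling reduces the claim to $s=1$ and $V=K$. It also suffices to treat $\mathcal X=[-1,1]$. To see this, compose a kernel on $\mathbb R$ with an affine function taking the given segment onto $[-1,1]$. This preserves $\mathcal H(s,V)$, and the restriction of an $r$-frequency mixture to the segment is again an $r$-frequency mixture.

**Step 2: Parameters.** Put $c_0=\log(1/\lambda)/C_0$. Fix an absolute $C_1\ge\max\{8,2/c_0\}$ such that $\frac12c_0P\log2\ge\log(2P^4/\lambda)$ for all $P\ge C_1$. Let $P$ be the least multiple of $8$ with $P\ge C_1\Delta_r^{-1/2}$, and let $n=\lfloor P\log(2K)/C_0\rfloor$. Then $P\le2C_1\Delta_r^{-1/2}$.

Each half of $c_0P\log(2K)$ dominates one of $\log r$ and $\log(2P^4/\lambda)$. Therefore
$$\lambda^n\le\lambda^{-1}e^{-c_0P\log(2K)}\le\frac1{2rP^4}.$$
So Lemma 4 applies, and it gives $\|g\|_A\le1+2K$.

**Step 3: Separation.** For an integer $T\ge r$, let $k\in\mathcal H(3,2+2K)$ be the kernel of Lemma 6. Let $h$ be any $r$-frequency mixture, and set $\epsilon=\sup_{|x|\le1}|h(x,x)-k(x,x)|$. We claim that $\epsilon\ge1/(2P^2)$ once $T$ is large, independently of $h$.

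We may assume $\epsilon\le1$. Put $H(a)=h(x_a,x_a)$. On $B_{2T}$ we have
$$H\le3,\qquad|H-g|\le\epsilon+4d/T .$$
Each function $a\mapsto f_\omega(\tau^\top a)$ from (4) has the form required by Lemma 5. Integrate that lemma over $\omega$ and divide by $\sum_a\chi_T(a)^2\ge(2T/3)^d$. With $\pi_T=\chi_T^2/\sum\chi_T^2$, this gives
$$-O(1/T)\le\sum_a\pi_TWH\le\sum_a\pi_TWg+(\epsilon+4d/T)\sum_a\pi_T|W| .$$

A unit shift changes $\pi_T$ by $O(1/T)$ in $\ell^1$, so its image on $G$ tends to the uniform law. Lemma 4 now yields
$$0\le-3/P^2+4\epsilon+o(1)\qquad(T\to\infty).$$
The error term depends only on $T,G,g,W$ and $r$, and not on $h$. This proves the claim.

Fix such a $T$. The kernel $k/4$ belongs to $\mathcal H(1,K)$. Its diagonal has uniform distance at least
$$\frac1{8P^2}\ge\frac{\Delta_r}{32C_1^2}$$
from that of every $r$-frequency mixture. ∎

## D Proof of Theorem 2

**Lower bound.** Take $k$ from Theorem 1(iii) with $r=J$, and let $\hat k$ have finite expected error. The columns of $M^{1/2}$ express $\hat k$ as a sum of products $f(x)\overline{f(y)}$, where each $f$ has at most $J$ frequencies. So $\mathbb E\hat k$ is a $J$-frequency mixture. Since $\mathbb E|\hat k-k|\ge|\mathbb E\hat k-k|$, Theorem 1(iii) gives the bound.

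**Upper bound.** If $J<4$, then $\Delta_J>1/3$, and $\hat k=0$ suffices because $|k|\le s$. Otherwise put $r=\lfloor\sqrt J\rfloor$. Then $J\le r^3$, so $\Delta_r\le9\Delta_J$. If $k=0$ there is nothing to prove. If $n=0$ in (5), then $\Delta_r\ge1/196$, and $\hat k=0$ again suffices.

For $n\ge1$, draw independent features $\phi_1,\dots,\phi_r$ by Algorithm 1 and set
$$\hat k(x,y)=\frac1r\sum_{l=1}^r\phi_l(x)\overline{\phi_l(y)} .$$
This estimator is PSD, uses $r^2\le J$ frequencies, and has mean $k_r$. We have $|\phi(y)|^2\le4sR^2$, and (8) gives $\mathbb E|\phi(x)|^2=k_r(x,x)\le2s$. Therefore
$$\mathbb E|\hat k(x,y)-k_r(x,y)|^2\le\frac{8s^2R^2}r\le\frac{40s^2}{121^n}\le\frac{s^2}{n^4}.$$
Combining this with (8), for all $x,y\in\mathbb R^D$,
$$\mathbb E|\hat k(x,y)-k(x,y)|\le\frac{3s}{2n^2}\le1200\,s\Delta_r\le10800\,s\Delta_J .\qquad∎$$

## E Limitation

The bounds match up to absolute constants, which we have not optimized. The lower bounds are worst-case results for uniform error, and the hard kernel depends on $r$. Particular smooth kernels may be approximated much faster. The lower bounds also concern pure Fourier features, so they do not apply to the spatially windowed components of [7]. Algorithm 1 assumes access to the spectral measure, and we have not studied learning the kernels (3) from data.
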